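\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lasso}{Lasso}
\newcommand{\aux}{\mathrm{aux}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\en}[1]{\|#1\|_{\mathrm e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mathrm e}}

\title{A Short Proof of the Convergence Rate of Transfer $Q$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer $Q$-learning estimates the optimal action-value function of a finite-horizon Markov decision process from $n_0$ target trajectories and $N$ trajectories of related source tasks. The main theorem of Chen, Li and Jordan gives the squared-error rate $s\log p/N+h\sqrt{\log p/n_0}$ when the target coefficients are $s$-sparse in $\RR^p$ and the reward contrasts have $\ell_1$-norm at most $h$. We give a short proof of this rate for the same estimator and tuning, in both estimation and prediction loss. The proof is one backward induction that applies a single deterministic Lasso bound twice per stage. Dependence between stages is handled by a dichotomy: either no target correction has been made so far, so that the source fit agrees with one that is independent of the target data, or some correction is nonzero, which certifies that a crude uniform bound suffices. The printed theorem omits a restriction that its original proof uses. We show that the statement is false with no such restriction, and we prove it under a weaker one.
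\end{abstract}

\section{Introduction}\label{sec:intro}

When data on a task of interest are scarce, observations from related tasks can make up part of the shortfall. In high-dimensional regression, a common method is to fit the abundant data first and then estimate a small correction from the target sample. This approach has been analyzed for proxy outcomes \cite{Bastani}, sparse linear models \cite{LCL} and generalized linear models \cite{TF}.

Our subject is its sequential version, due to Chen, Li and Jordan \cite{CLJ}. Their algorithm runs the two regressions backward through the stages of a Markov decision process (MDP), and labels every sample using the current estimate of the \emph{target} value function. Later work treats neural networks and transition shifts \cite{CCF}, online learning \cite{CZCY}, and joint estimation in stationary environments \cite{LGC}. These papers study different estimators, and we know of no second proof of the convergence theorem in \cite{CLJ}.

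The sequential problem is harder than regression because the same trajectories are used at every stage. Through its labels, the source fit depends on the target sample. Related analyses remove this dependence by giving each iteration fresh trajectories \cite{Hao,LGC}, but that changes the estimator.

This note makes three contributions. First, we shorten the argument. The proof in \cite{CLJ} works through four oracle inequalities, expands a cross term between the two regressions into three parts, and counts the nonzero coordinates of the thresholded estimators. We replace these steps by one lemma on the Lasso with a perturbed response. Second, we handle the dependence by a dichotomy that takes a few lines. It also yields the prediction bound, which is stated in \cite{CLJ} but not derived there for the final estimator, even when $n_0$ is only of order $\log p$. Third, we correct the hypotheses. The original proof uses that the source penalty is at most of the order of the target penalty. The statement omits this, and we give a counterexample to it as printed. Our proof needs only a weaker condition; Remark~\ref{rem:conditions} gives the exact scope.

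Our two lemmas are variants of known results, and we prove both. Lemma~\ref{lem:design} is a restricted eigenvalue bound of the kind in \cite{LW,RZ}, obtained with the block decomposition of \cite{CRT}. Lemma~\ref{lem:lasso} rests on the usual basic inequality for the Lasso \cite{BRT,NRWY}. The pooled parameter and its $\ell_1$ bound come from \cite{LCL,CLJ}, and measuring the first-step error on the target design follows \cite{LCL}. Comparing an estimator with a restricted copy of itself is familiar from the primal--dual witness method \cite{Wainwright}. We have not seen the dichotomy elsewhere.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the theorem and the counterexample, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Formulation of the Transfer Problem}\label{sec:model}

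\subsection{Target and Source Tasks}

The target task $k=0$ and the source tasks $k\in[K]$ share a state space, an action set $[M]$, a horizon $T$ and a discount factor $\gamma\in[0,1]$. From task $k$ we observe trajectories $\{\bs^{(k)}_{t,i},a^{(k)}_{t,i},r^{(k)}_{t,i}\}_{t\in[T]}$, $i\in[n_k]$, of states, actions and rewards. All trajectories are independent, and $N=\sum_{k=1}^Kn_k$. The features are
\[
w(\bs,a)=\big[\phi(\bs)^\top\mathbf 1(a=1),\dots,\phi(\bs)^\top\mathbf 1(a=M)\big]^\top\in\RR^p,\qquad p\ge2,
\]
and we write $w^{(k)}_{t,i}=w(\bs^{(k)}_{t,i},a^{(k)}_{t,i})$. The optimal action-value function of the target is $Q^*_t(\bs,a)=w(\bs,a)^\top\theta_t$, where $\|\theta_t\|_0\le s$ for some $s\geq1$, and $\theta_{T+1}=0$.

\subsection{Similarity of the Reward Functions}

The ideal re-targeted response is
\begin{equation}\label{eq:ideal}
y^{(k)}_{t,i}=r^{(k)}_{t,i}+\gamma\max_{a\in[M]}w(\bs^{(k)}_{t+1,i},a)^\top\theta_{t+1}.
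\end{equation}
The model of \cite[Sections 3.1 and 4]{CLJ} is, up to the sign convention for the contrasts,
\begin{equation}\label{eq:model}
y^{(k)}_{t,i}=(w^{(k)}_{t,i})^\top(\theta_t+\delta^{(k)}_t)+\varepsilon^{(k)}_{t,i},\qquad
\EE\big[\varepsilon^{(k)}_{t,i}\mid \bs^{(k)}_{t,i},a^{(k)}_{t,i}\big]=0,\qquad
\|\delta^{(k)}_t\|_1\le h,
\end{equation}
with $\delta^{(0)}_t=0$. For $k=0$ this is the Bellman equation. For $k\ge1$ it holds when the tasks share their transitions and their mean rewards differ by $w^\top\delta^{(k)}_t$.

\section{The Transfer $Q$-learning Algorithm}\label{sec:alg}

\subsection{Offline transfer with linear features}

For $z,z'\in\RR^m$, write $\ip{z}{z'}=z^\top z'/m$ and $\en z^2=\ip zz$ for the empirical inner product and norm. Let
\[
\Lasso(X,y,\lambda)\in\argmin_{\beta\in\RR^p}\Big\{\tfrac12\en{y-X\beta}^2+\lambda\|\beta\|_1\Big\},
\qquad
H_\lambda(\beta)_j=\beta_j\mathbf 1(|\beta_j|\ge\lambda),
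\]
with ties broken by any fixed measurable rule. The index $g\in\{0,\aux\}$ refers to the target sample or to the pooled source sample. The matrix $W^g_t$ and the vector $y^g_t$ stack the features and ideal responses of sample $g$ at stage $t$.

Algorithm 3 of \cite{CLJ} starts from $\hat\theta_{T+1}=0$. For $t=T,\dots,1$, it forms pseudo-responses $\hat y^g_t$ by putting $\hat\theta_{t+1}$ in place of $\theta_{t+1}$ in \eqref{eq:ideal}, and computes
\begin{equation}\label{eq:alg}
\begin{aligned}
\hat b_t&=\Lasso(W^\aux_t,\ \hat y^\aux_t,\ \lambda_\aux),\\
\hat\delta_t&=\Lasso(W^0_t,\ \hat y^0_t-W^0_t\hat b_t,\ \lambda_0),\\
\hat\theta_t&=H_{\lambda_\aux}(\hat b_t)+H_{\lambda_0}(\hat\delta_t).
\end{aligned}
\end{equation}
Where the pseudo-code and the analysis in \cite{CLJ} differ, we follow the analysis: losses are averaged, and the labels maximize over actions at the next state. The factor $\frac12$ in the loss affects only constants below.

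\subsection{Dependence across stages}

Define the two noise levels and the desired rate by
\[
\tau_0=\sqrt{\frac{\log p}{n_0}},\qquad \tau_\aux=\sqrt{\frac{\log p}{N}},\qquad R^2=s\tau_\aux^2+h\tau_0 .
\]
The error $u$ of the source fit will satisfy $\|u\|_2\lesssim R$ and $\|u\|_1\lesssim1$, and we need $\en{W^0_tu}\lesssim R$. A bound uniform in $u$ gives only $R+\tau_0$, which is too weak when the source data are plentiful and the target sample is small. Nor can we condition on $u$, since it depends on the target data through $\hat\delta_{t+1},\dots,\hat\delta_T$.

However, these two obstacles never occur together. The target penalty is of order $\tau_0$, and we will see that a correction can be nonzero only if $\tau_0\lesssim R$.

\section{Theoretical Results}\label{sec:theory}

\begin{assumption}[Design and noise]\label{ass}
There are constants $\sigma,\rho>0$ and $C_\Sigma<1$ such that, for all $k,t,i$ and all $u\in\RR^p$,
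\[
\|u^\top w^{(k)}_{t,i}\|_{\psi_2}\le\sigma\|u\|_2,\qquad \|\varepsilon^{(k)}_{t,i}\|_{\psi_2}\le\sigma,\qquad
\Sigma^{(k)}_t:=\EE\big[w^{(k)}_{t,i}(w^{(k)}_{t,i})^\top\big]\succeq\rho I,
\]
and $\|\Sigma^{(k)}_t(\Sigma^{(0)}_t)^{-1}-I\|_{\infty,1}\le C_\Sigma$. Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm and $\|\cdot\|_{\infty,1}$ is the largest absolute row sum.
\end{assumption}

This is the design assumption of \cite{CLJ}, together with the noise condition implicit in its concentration step. As there, $T$ and $M$ are fixed. Implied constants may depend on $\sigma,\rho,C_\Sigma,T,M$ and on $C,c_1,c_2$ below, but not on $p,s,h,K$ or the sample sizes.

\subsection{Convergence rate}

\begin{theorem}[Convergence rate of transfer $Q$-learning]\label{thm}
Suppose that \eqref{eq:model} and Assumption~\ref{ass} hold. Fix any $C,c_2>0$. Let $c_0>0$ be a sufficiently small constant and $c_1$ a sufficiently large one, and take
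\[
\lambda_\aux=c_1\tau_\aux+c_1\sqrt{h\tau_0/s},\qquad \lambda_0=c_1\tau_0 .
\]
Assume that
\begin{gather}
s\tau_\aux+h+sh\tau_0\le C,\label{eq:size}\\
\log p\le c_0N,\qquad \log p\le Cn_0,\label{eq:log}\\
h\le Cs(\tau_0\vee\tau_\aux),\qquad n_0\,s\log p\le CN^2.\label{eq:regime}
\end{gather}
Then, with probability at least $1-\exp(-c_2\log p)$, simultaneously for all $t\in[T]$,
\begin{equation}\label{eq:rate}
\frac1{n_0}\|W^0_t(\hat\theta_t-\theta_t)\|_2^2\ \vee\ \|\hat\theta_t-\theta_t\|_2^2\ \lesssim\ \frac{s\log p}{N}+h\sqrt{\frac{\log p}{n_0}} .
\end{equation}
\end{theorem}

The bound in \cite[Section 4.1.1]{CLJ} has the additional term $\|\hat\theta_{t+1}-\theta_{t+1}\|_2^2$ on the right, so it follows from \eqref{eq:rate}. The tuning parameters and condition \eqref{eq:size} are the ones given there.

\begin{remark}[Conditions absent from the printed statement]\label{rem:conditions}
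Conditions \eqref{eq:log} and \eqref{eq:regime} are not listed in the original theorem, but they follow from what its proof uses. That proof asserts its high-probability event under $s\log p/N=o(1)$, and its bound on the target score requires $\log p\lesssim n_0$, a condition made explicit in the online theorem of \cite{CLJ}. It also uses $\lambda_\aux\lesssim\lambda_0$, both for the cross term and for the thresholding error. This relation is equivalent to $h\lesssim s\tau_0$ together with $n_0\lesssim N$, and so it implies \eqref{eq:regime}.

The next proposition shows that the first inequality in \eqref{eq:regime} cannot be deleted. We do not know whether the second can. It fails only when $n_0/N$ is at least of order $N/(s\log p)$, so that the target sample is much larger than all the source samples together. Neither proof covers that range.
\end{remark}

\subsection{Necessity of a restriction on the contrasts}

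\begin{proposition}[Failure for large contrasts]\label{prop}
For every fixed $c_1>0$ there are problems with $T=K=s=h=1$ and $p\to\infty$ that satisfy \eqref{eq:model}, Assumption~\ref{ass}, \eqref{eq:size}, \eqref{eq:log} and the second inequality in \eqref{eq:regime}, but for which $\|\hat\theta_1-\theta_1\|_2^2\gtrsim pR^2$ with probability tending to one.
\end{proposition}

The failure comes from the order of operations in \eqref{eq:alg}. The correction is fitted to $\hat b_t$ but added to $H_{\lambda_\aux}(\hat b_t)$, so it can subtract a bias that thresholding has already removed.

\section{Conclusions}\label{sec:concl}

The rate of transfer $Q$-learning follows from a standard Lasso calculation once all inherited errors are treated as perturbations of the response. Reusing trajectories does not affect the rate, because the target data influence the source fits only when uniform bounds are already accurate enough. It would be useful to determine the sharp dependence on the horizon, and whether the second inequality in \eqref{eq:regime} is needed.

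\begin{thebibliography}{99}\small
\bibitem{Bastani} H. Bastani. Predicting with proxies: Transfer learning in high dimension. \emph{Management Science} 67 (2021).
\bibitem{BRT} P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37 (2009).
\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59 (2006).
\bibitem{CCF} J. Chai, E. Chen and J. Fan. Deep transfer $Q$-learning for offline non-stationary reinforcement learning. arXiv:2501.04870 (2025).
\bibitem{CLJ} E. Chen, S. Li and M. I. Jordan. Transfer $Q$-learning for finite-horizon Markov decision processes. arXiv:2202.04709.
\bibitem{CZCY} E. Chen, E. Zhang, J. Chai and Y. Yan. One-step Bellman alignment enables provably efficient transfer in online RL. arXiv:2601.21924 (2026).
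\bibitem{Hao} B. Hao, Y. Duan, T. Lattimore, C. Szepesv\'ari and M. Wang. Sparse feature selection makes batch reinforcement learning more sample efficient. arXiv:2011.04019 (2020).
\bibitem{LCL} S. Li, T. T. Cai and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. Ser. B} 84 (2022).
\bibitem{LW} P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \emph{Ann. Statist.} 40 (2012).
\bibitem{LGC} Z. Luo, G. Gan and L. W. Cong. Direct knowledge transfer for offline $Q$-learning. arXiv:2611.01942 (2026).
\bibitem{NRWY} S. N. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statist. Sci.} 27 (2012).
\bibitem{RZ} M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. \emph{IEEE Trans. Inform. Theory} 59 (2013).
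\bibitem{TF} Y. Tian and Y. Feng. Transfer learning under high-dimensional generalized linear models. \emph{J. Amer. Statist. Assoc.} 118 (2023).
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wainwright} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55 (2009).
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

The only probabilistic result we quote is Bernstein's inequality \cite[Lemma 2.7.7 and Theorem 2.8.1]{Vershynin}. If the pairs $(U_i,V_i)$, $i\in[m]$, are independent and $\|U_i\|_{\psi_2}\|V_i\|_{\psi_2}\le B$, then for every $x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
\Big|\frac1m\sum_{i=1}^m(U_iV_i-\EE U_iV_i)\Big|\lesssim B\Big(\sqrt{\frac xm}+\frac xm\Big).
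\end{equation}

\subsection{Two standard lemmas}

\begin{lemma}\label{lem:design}
Let $X\in\RR^{m\times p}$ have independent rows $x_i$ with $\|u^\top x_i\|_{\psi_2}\lesssim\|u\|_2$ for all $u$. Put $\tau=\sqrt{\log p/m}$ and fix $A>0$. With probability at least $1-p^{-A}$, for all $u\in\RR^p$,
\[
\en{Xu}\lesssim\|u\|_2+\tau\|u\|_1
\qquad\text{and, if }\EE X^\top X/m\succeq\rho I,\qquad
\|u\|_2\lesssim\en{Xu}+\tau\|u\|_1 .
\]
\end{lemma}

\begin{proof}
Let $D=(X^\top X-\EE X^\top X)/m$. For each $d\in[p]$, take a $\frac14$-net of the unit sphere in every $d$-dimensional coordinate subspace, using at most $(9p)^d$ points in total. Apply \eqref{eq:bern} to all pairs of these points, with $x$ a large multiple of $d\log p$. Passing from nets to spheres costs a factor of two. Hence, with probability at least $1-p^{-A}$,
\[
|v^\top Dv'|\lesssim(\sqrt d\,\tau+d\tau^2)\|v\|_2\|v'\|_2\quad\text{for all $d\in[p]$ and all $d$-sparse $v,v'$.}
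\]
Given $u\ne0$, take $d=\lceil\|u\|_1^2/\|u\|_2^2\rceil$, and split $u$ into blocks $u^1,u^2,\dots$ of $d$ coordinates in decreasing order of magnitude. Since $\|u^{j+1}\|_2\le\|u^j\|_1/\sqrt d$, we have $\sum_j\|u^j\|_2\le2\|u\|_2$. Therefore
\[
\big|\en{Xu}^2-u^\top(\EE X^\top X/m)u\big|=|u^\top Du|\lesssim\tau\|u\|_1\|u\|_2+\tau^2\|u\|_1^2 ,
\]
and both claims follow by Young's inequality.
\end{proof}

The next lemma is deterministic, so its perturbation $e$ may depend on the data in any way.

\begin{lemma}\label{lem:lasso}
Let $y=X\beta+\xi+e$ and $\hat\beta=\Lasso(X,y,\lambda)$. Suppose that, for a constant $\kappa$ and all $u$,
\[
\|u\|_2\le\kappa(\en{Xu}+\tau\|u\|_1),\qquad \ip{Xu}{\xi}\le\tfrac\lambda2\|u\|_1 .
\]
Suppose also that a set $S\subseteq[p]$ satisfies
\[
8\kappa\tau\sqrt{|S|}\le1,\qquad |S|\lambda^2+\lambda\|\beta_{S^c}\|_1+\en e^2\lesssim R^2,\qquad \tau R\lesssim\lambda .
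\]
Then both $u=\hat\beta-\beta$ and $u=H_\lambda(\hat\beta)-\beta$ satisfy $\|u\|_2\lesssim R$ and $\|u\|_1\lesssim R^2/\lambda$.
\end{lemma}

\begin{proof}
Let $u=\hat\beta-\beta$. Comparing the objective at $\hat\beta$ and at $\beta$ gives
\[
\tfrac12\en{Xu}^2\le\ip{Xu}{\xi+e}+\lambda(\|\beta\|_1-\|\hat\beta\|_1).
\]
Here $\ip{Xu}{e}\le\frac14\en{Xu}^2+\en e^2$ and $\|\beta\|_1-\|\hat\beta\|_1\le2\|u_S\|_1+2\|\beta_{S^c}\|_1-\|u\|_1$. Thus
\[
\tfrac14\en{Xu}^2+\tfrac\lambda2\|u\|_1\le2\lambda\sqrt{|S|}\,\|u\|_2+2\lambda\|\beta_{S^c}\|_1+\en e^2 .
\]
By the hypotheses on $\kappa$, the first term on the right is at most $\frac18\en{Xu}^2+8\kappa^2|S|\lambda^2+\frac\lambda4\|u\|_1$. Hence $\en{Xu}^2+\lambda\|u\|_1\lesssim R^2$, and so $\|u\|_2\lesssim R+\tau R^2/\lambda\lesssim R$.

Thresholding removes the vector $q=\hat\beta-H_\lambda(\hat\beta)$, for which $|q_j|\le\lambda\wedge|\hat\beta_j|$. Consequently
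\[
\|q\|_1\le|S|\lambda+\|\beta_{S^c}\|_1+\|u\|_1\lesssim R^2/\lambda,\qquad \|q\|_2^2\le\lambda\|q\|_1\lesssim R^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\noindent\textbf{Scales.}
The tuning gives $s\lambda_\aux^2\asymp R^2$, and \eqref{eq:size} gives $s\lambda_\aux\lesssim1$ and $h\lesssim1$. The two parts of \eqref{eq:regime} give $h\lesssim s\lambda_\aux$ and $\sqrt s\,\tau_\aux^2\lesssim\tau_0$. Together with \eqref{eq:log}, these yield
\begin{equation}\label{eq:scales}
s\lambda_\aux^2+h\lambda_\aux+h\lambda_0\lesssim R^2\lesssim\lambda_\aux\lesssim1,\qquad
\tau_\aux\le R,\qquad \tau_\aux R\lesssim\tau_0\lesssim1 .
\end{equation}

\medskip
\noindent\textbf{The pooled parameter.}
Let $\alpha_k=n_k/N$, let $\bar\delta_t$ solve $\sum_{k=1}^K\alpha_k\Sigma^{(k)}_t(\delta^{(k)}_t-\bar\delta_t)=0$, and put $b_t=\theta_t+\bar\delta_t$. Each matrix $(\Sigma^{(0)}_t)^{-1}\Sigma^{(k)}_t$ is within $C_\Sigma$ of $I$ in the $\ell_1$ operator norm. Multiplying the defining equation by $(\Sigma^{(0)}_t)^{-1}$ therefore gives
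\[
(1-C_\Sigma)\|\bar\delta_t\|_1\le(1+C_\Sigma)h .
\]
By \eqref{eq:model}, the residuals $\xi^\aux_t=y^\aux_t-W^\aux_tb_t$ and $\xi^0_t=y^0_t-W^0_t\theta_t$ have entries of bounded sub-Gaussian norm, and $\EE(W^g_t)^\top\xi^g_t=0$ for both $g$.

\medskip
\noindent\textbf{The good event.}
Let $\cX_g$ consist of the matrices $W^g_t$ and $W^g_{t,a}$ for $t\in[T]$ and $a\in[M]$, where $W^g_{t,a}$ is built like $W^g_t$ with every action replaced by $a$. All of them have sub-Gaussian rows. Indeed, if $u_a$ is the $a$-th block of $u$, then $w(\bs,a)^\top u=w(\bs,a')^\top(u_a,\dots,u_a)$ for every $a'$. Define the norm
\[
\|u\|_*=\|u\|_2\vee\max_{X\in\cX_0\cup\cX_\aux}\en{Xu}.
\]
Let $\tilde b_t$ be the source fits obtained by running \eqref{eq:alg} with every correction set to zero. They are functions of the source data alone. With probability at least $1-p^{-c_2}$, the following hold for a constant $\kappa$, all $t$ and both $g$.
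\begin{itemize}
\item[(E1)] For all $u$ and $X\in\cX_g$: $\ \en{Xu}\lesssim\|u\|_2+\tau_g\|u\|_1$ and $\|u\|_2\le\kappa(\en{W^g_tu}+\tau_g\|u\|_1)$.
\item[(E2)] For all $u$: $\ \ip{W^g_tu}{\xi^g_t}\le\frac12\lambda_g\|u\|_1$.
\item[(E3)] For $u\in\{\tilde b_t-b_t,\ H_{\lambda_\aux}(\tilde b_t)-b_t\}$ and $X\in\cX_0$: $\ \en{Xu}\lesssim\|u\|_2$.
\end{itemize}
Here (E1) is Lemma~\ref{lem:design}. The other two follow from \eqref{eq:bern} with $x$ a large multiple of $\log p$, a union bound, and $\tau_g\lesssim1$. For (E2), apply it to each coordinate of $(W^g_t)^\top\xi^g_t$ and take $c_1$ large. For (E3), apply it conditionally on the source data. Finally, $s\tau_\aux^2\le C\sqrt{c_0}$, so we can choose $c_0$ to make $8\kappa\tau_\aux\sqrt s\le1$. The rest of the proof is deterministic.

\medskip
\noindent\textbf{The induction.}
We show for $t=T,\dots,1$ that
\begin{equation}\label{eq:ind}
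\text{(a)}\ \ \|\hat\theta_t-\theta_t\|_*\lesssim R,\qquad\qquad
\text{(b)}\ \ \text{if $\hat\delta_t\ne0$, then $\tau_0\lesssim R$.}
\end{equation}
Part (a) contains \eqref{eq:rate}. Assume \eqref{eq:ind} at all stages after $t$, and let $e^g=\hat y^g_t-y^g_t$. This vector is zero if $t=T$. Otherwise, since $|\max_af_a-\max_af'_a|\le\sum_a|f_a-f'_a|$,
\[
\en{e^g}\le\sum_{a=1}^M\en{W^g_{t+1,a}(\hat\theta_{t+1}-\theta_{t+1})}\lesssim R .
\]

\smallskip
\emph{Step 1: the source fit.}
We have $\hat y^\aux_t=W^\aux_tb_t+\xi^\aux_t+e^\aux$. By (E1), (E2) and \eqref{eq:scales}, Lemma~\ref{lem:lasso} applies with $S=\operatorname{supp}(\theta_t)$. So both $u=\hat b_t-b_t$ and $u=H_{\lambda_\aux}(\hat b_t)-b_t$ satisfy $\|u\|_2\lesssim R$ and $\|u\|_1\lesssim R^2/\lambda_\aux\lesssim1$. By (E1),
\[
\en{Xu}\lesssim R+\tau_g\qquad\text{for }X\in\cX_g .
\]
For $g=\aux$ the right side is $\lesssim R$. For $g=0$ there are two cases. If $\hat\delta_{t'}\ne0$ for some $t'>t$, then $\tau_0\lesssim R$ by (b). If not, then $\hat b_t=\tilde b_t$, and (E3) gives $\en{Xu}\lesssim R$. In either case,
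\begin{equation}\label{eq:source}
\|\hat b_t-b_t\|_*+\|H_{\lambda_\aux}(\hat b_t)-b_t\|_*\lesssim R .
\end{equation}

\smallskip
\emph{Step 2: the correction.}
Write $W=W^0_t$. The response in the second regression is
\[
z=\hat y^0_t-W\hat b_t=-W\bar\delta_t+\xi^0_t+e,\qquad e=e^0-W(\hat b_t-b_t),
\]
and $\en e\lesssim R$ by \eqref{eq:source}. Lemma~\ref{lem:lasso} applies with $\beta=-\bar\delta_t$ and $S=\emptyset$. So $v=H_{\lambda_0}(\hat\delta_t)+\bar\delta_t$ satisfies $\|v\|_2\lesssim R$ and $\|v\|_1\lesssim R^2/\tau_0$. By (E1) and \eqref{eq:scales},
\[
\|v\|_*\lesssim R+(\tau_0+\tau_\aux)R^2/\tau_0\lesssim R .
\]
Since $\hat\theta_t-\theta_t=(H_{\lambda_\aux}(\hat b_t)-b_t)+v$, this and \eqref{eq:source} prove (a).

\smallskip
\emph{Step 3: a nonzero correction.}
Comparing the objective at $\hat\delta_t$ and at $0$, and using (E2), gives
\[
\lambda_0\|\hat\delta_t\|_1\le\ip{W\hat\delta_t}{z}\le\tfrac12\lambda_0\|\hat\delta_t\|_1+\en{W\hat\delta_t}\,\en{e-W\bar\delta_t}.
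\]
By (E1), $\en{Wu}\lesssim\|u\|_1$ for all $u$. If $\hat\delta_t\ne0$, we may divide by $\|\hat\delta_t\|_1$ to obtain
\[
\tau_0\lesssim R+h\le R+R^2/\tau_0 .
\]
Hence $\tau_0\lesssim R$, which is (b).

The implied constants grow only finitely many times, and they play no part in the choice of $c_0$ and $c_1$. This completes the induction. \qed

\subsection{Proof of Proposition \ref{prop}}

Take $M=2$ and $p$ even, and drop the stage index. In both tasks, let $\bs\sim\mathcal N(0,I_{p/2})$ and $\phi(\bs)=\sqrt2\,\bs$, with an independent uniform action and independent standard normal noise. Then $\Sigma^{(0)}=\Sigma^{(1)}=I$. Take $s=h=1$, $n_0=\lceil(2c_1p)^4\log p\rceil$ and any $N\ge n_0$. As $p\to\infty$,
\[
\lambda:=\lambda_\aux\sim\frac1{2p},\qquad \lambda_0\asymp\tau_0\asymp R^2\asymp p^{-2}.
\]
Set $\theta=0$ and $\delta^{(1)}=\frac54\lambda\mathbf 1_p$, where $\mathbf 1_p$ is the all-ones vector. Then $\|\delta^{(1)}\|_1\to\frac58$, and all the listed conditions hold for large $p$ with $C=2$.

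Let $G_g$ be the sample second-moment matrix of the features in sample $g$, and let $\eta_g$ be the sample mean of $w\varepsilon$. By \eqref{eq:bern}, with probability tending to one, all entries of $G_g-I$ and $\eta_g$ are $O(\tau_0)$. On this event $\|\eta_g\|_\infty=o(\lambda)$ and $\|G_g-I\|_{\infty,1}=O(1/p)$. In particular, $G_g$ is invertible and $\|G_g^{-1}-I\|_{\infty,1}=o(1)$.

Every coordinate of $\delta^{(1)}+G_\aux^{-1}(\eta_\aux-\lambda\mathbf 1_p)$ is $(\frac14+o(1))\lambda$, uniformly. This vector is positive, so it satisfies the optimality conditions of the strictly convex source Lasso and equals $\hat b$. Thus $H_\lambda(\hat b)=0$.

The optimality conditions of the target Lasso give $\|G_0(\hat b+\hat\delta)-\eta_0\|_\infty\le\lambda_0$, whence $\|\hat b+\hat\delta\|_\infty=o(\lambda)$. Every coordinate of $\hat\delta$ is therefore $-(\frac14+o(1))\lambda$ and survives thresholding at $\lambda_0$. It follows that $\hat\theta=\hat\delta$ and
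\[
\|\hat\theta-\theta\|_2^2=(1+o(1))\frac{p\lambda^2}{16}\asymp\frac1p\asymp pR^2 .
\]
This proves the proposition. \qed

\end{document}
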